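# Tight cost–reach trade-offs for the directed network design problem with relays and one origin–destination pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** In undirected network design with relays, a route never has to cross an edge twice in the same direction. Yıldız, Karaşan and Yaman (2018) derive optimality cuts from this property and note that the lemma behind it fails in directed networks. We determine the extent of the failure when routes may repeat arcs, each arc is paid for once, and relay costs depend on the node. If the reach limit must be met exactly, one directed origin–destination pair is as hard as the whole multi-commodity problem. Now fix a rational $\delta>0$ and accept all relay-free stretches shorter than $1+\delta$ times the reach. For one pair, we give a quasi-polynomial algorithm whose cost is at most $\lfloor 1+1/\delta\rfloor$ times the original optimum. No smaller constant is attainable in quasi-polynomial time unless all of NP can be solved in quasi-polynomial time. With the extended reach, the optimality cuts become valid once their right-hand side is multiplied by $1+1/\delta$, and this coefficient is best possible. For one pair, nonnegative integer lengths and a fixed integer reach $d$ that must be met exactly, the polynomial-time approximation threshold is $d+1$ unless P = NP.

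*Keywords:* Relay, Directed network design, Optimality cuts, Hardness of approximation, Cutwidth

## 1. Introduction

An electric vehicle or an optical signal can travel only a limited distance before it must be recharged or regenerated. The network design problem with relays (NDR), due to Cabral et al. (2007), asks for a cheapest set of links and relay nodes that lets given origin–destination (OD) pairs communicate under such a limit. One-way roads and lanes lead to the directed problem (DNDR) of Li et al. (2012). In both problems a route may make a detour to a relay and return to a node it has already visited.

Yıldız et al. (2018) show that these detours are well behaved in undirected networks. Each OD pair can be routed on a tree (their Lemma 1), with no edge crossed twice in the same direction (their Corollary 1). This gives the optimality cuts of their multi-commodity flow formulation, and it is the starting point of their theorem that single-source instances have optimal designs that are trees. They point out that the lemma is false for DNDR, using an example in which one arc is traversed twice. The example leaves open whether a weaker form of the lemma survives, and whether repeated arcs make the problem harder.

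Work on these problems has mostly been computational. Leitner et al. (2019, 2020) give exact methods for the undirected and directed versions. Laporte and Pascoal (2011) study the minimum cost path problem with relays, which has one OD pair but charges for every traversal of an arc. We write DNDR-1 for the one-pair problem in which an arc is paid for once. We know of no earlier lower bound for DNDR-1 beyond the weak NP-hardness it inherits from the constrained shortest path problem.

Neighbouring problems suggest that one pair should be easy. Directed Steiner network is polynomial for any fixed number of pairs (Feldman and Ruhl, 2006; Feldmann and Marx, 2023). Undirected length-bounded network design has a fully polynomial approximation scheme in that case (Babay et al., 2018). Closest to DNDR-1 is the problem of Amarilli et al. (2024), who seek one directed walk with the fewest distinct arcs, subject to a congruence on its length. It is polynomial for each fixed modulus.

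We show that DNDR-1 behaves differently. Every instance of NDR or DNDR reduces to it with no change in optimal cost (Theorem 2). We therefore allow some slack in the reach, as is customary in length-constrained design (see Chekuri and Jain, 2026). Fix a rational $\delta>0$, accept stretches shorter than $1+\delta$ times the reach, and compare costs with the optimum for the original reach. Our main result is that the best ratio achievable for DNDR-1 in quasi-polynomial time is exactly

$$\lfloor 1+1/\delta\rfloor ,$$

provided NP does not have quasi-polynomial algorithms (Theorems 3 and 4). For instance, doubling the reach leaves a factor of 2, while any larger extension allows the optimal cost to be matched.

We first determine the loss from paying for every traversal. Its worst case is exactly $1+1/\delta$, which gives both the best directed form of the optimality cuts and a polynomial-time algorithm. We then prove the lower bounds. Finally, we close the gap between $1+1/\delta$ and its integer part with an algorithm that takes advantage of repeated arcs.

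## 2. Definitions and notation

An instance of DNDR consists of a digraph $G=(V,A)$, arc lengths $l_a$, arc costs $c_a$, relay costs $h_i$, a reach $d>0$, and a set $K$ of OD pairs $(s_k,t_k)$ with $s_k\ne t_k$. The data are nonnegative rationals. In DNDR-1 the only pair is $(s,t)$. NDR is defined in the same way on an undirected graph.

A *design* $\langle R,T\rangle$, with $R\subseteq V$ and $T\subseteq A$, costs $h(R)+c(T)$. A *route* from $s$ to $t$ in the design is a sequence of simple paths $S_1,\dots,S_N$ in $T$, called *path-segments*, where $S_j$ goes from $z_{j-1}$ to $z_j$, with $z_0=s$, $z_N=t$ and $z_1,\dots,z_{N-1}\in R$. As in Yıldız et al. (2018), different path-segments may share nodes and arcs. The *traversal cost* of the route is $\sum_j c(S_j)$.

A route is *feasible* if $l(S_j)\le d$ for all $j$. It is *$\delta$-feasible* if $l(S_j)<(1+\delta)d$ for all $j$. A design is feasible, or $\delta$-feasible, if it contains such a route for every OD pair. OPT is the least cost of a feasible design. An *$(\alpha,\delta)$-algorithm* returns, for every feasible instance of DNDR-1, a $\delta$-feasible design of cost at most $\alpha\cdot\mathrm{OPT}$. Throughout, $\delta>0$ is a fixed rational and

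$$q=\lfloor 1+1/\delta\rfloor,\qquad\text{so that}\qquad (q-1)\delta\le 1<q\delta. \tag{1}$$

We may use walks in place of path-segments, since their cycles can be deleted. If two of the nodes $z_j$ coincide, the part of the route between them can also be deleted. A route whose nodes $z_j$ are distinct is *reduced*.

In our constructions a *free* arc has cost zero and a *site* is a node with relay cost zero. Relays are forbidden at all other nodes, which a sufficiently large finite cost enforces. In such instances we may assume that every site is in $R$ and that routes are cut into path-segments at every site they visit.

## 3. Approximating DNDR-1 in polynomial time

In this section we bound the cost of repeated arcs. We then draw the consequences for the flow formulation and for algorithms.

### 3.1. Properties of DNDR solutions

**Theorem 1.** *If $\langle R,T\rangle$ contains a feasible route from $s$ to $t$, then it contains a reduced $\delta$-feasible route from $s$ to $t$ with traversal cost at most $(1+1/\delta)\,c(T)$. For no $\delta$ can the factor $1+1/\delta$ be decreased.*

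**Proof.** We count the level cuts of a shortest path potential. Put $D=(1+\delta)d$. For $x\in V$ and $u\in[0,D)$, let $F(x,u)$ be the least traversal cost of a $\delta$-feasible route from $s$ to $x$ in the design whose last path-segment has length at most $u$. This last segment may have no arcs, and $F(x,u)=\infty$ if there is no such route. Let $f(x)=\min_u F(x,u)$. Then $F(x,u)=f(x)$ for all $u$ when $x\in R\cup\{s\}$, and

$$F(y,u+l_a)\le F(x,u)+c_a\qquad\text{for } a=(x,y)\in T,\ u+l_a<D. \tag{2}$$

For $a=(x,y)\in T$ and $\theta\ge0$, define

$$M_a(\theta)=\{u\in[0,D): F(x,u)\le\theta<F(x,u)+c_a\}.$$

Since $F(x,\cdot)$ is monotone, this set is an interval, whose length we denote by $|M_a(\theta)|$. A given $u$ belongs to it for a set of values of $\theta$ of measure at most $c_a$. Hence

$$\int_0^\infty|M_a(\theta)|\,d\theta\le Dc_a. \tag{3}$$

Let $S_1,\dots,S_N$ be the feasible route, and fix $\theta\in[0,f(t))$. As $f(s)=0$, there is an index $j$ with $f(z_{j-1})\le\theta<f(z_j)$. For $x$ on $S_j$, let $\lambda(x)\le d$ be the length of $S_j$ up to $x$.

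Take any $\beta\in[0,\delta d)$. Along $S_j$, the values $F(x,\beta+\lambda(x))$ start at most $\theta$ and end above $\theta$. Let $a=(x,y)$ be the first arc on which they rise above $\theta$. By (2), $\beta+\lambda(x)\in M_a(\theta)$. Because $S_j$ is simple, the interval $[0,\delta d)$ is therefore covered by translates of the sets $M_a(\theta)$, one for each arc of $S_j$. It follows that

$$\sum_{a\in T}|M_a(\theta)|\ge\delta d.$$

Integrating over $\theta\in[0,f(t))$ and using (3) gives $\delta d\,f(t)\le D\,c(T)$. This is the claimed bound, and reducing the route does not increase its traversal cost.

For tightness, let $d\ge2$ be an integer and let $n=d^2$. Take a directed path $x_0,\dots,x_n$ with unit lengths and unit costs, and put $(s,t)=(x_0,x_n)$. For $d\le i<n$, add a site $z_i$ and free arcs $(x_i,z_i)$ and $(z_i,x_{i-d+1})$ of length zero. The whole network costs $n$, and visiting the sites in order gives a feasible route.

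Consider any $\delta$-feasible route, and suppose that it makes $m$ visits to sites. Each visit sets it back by $d-1$ arcs, so its traversal cost is $C=n+m(d-1)$. It has at most $m+1$ path-segments, so $C<(m+1)(1+\delta)d$. Eliminating $m$ gives

$$C>(n-d+1)\,\frac{(1+\delta)d}{\delta d+1}.$$

After division by $n$, the right-hand side tends to $1+1/\delta$ as $d\to\infty$. □

### 3.2. Multi-commodity flow formulation

Let $\mathcal P_\delta$ be the set of simple paths shorter than $(1+\delta)d$. Let $r$ and $w$ be the incidence vectors of $R$ and $T$. In the formulation of Yıldız et al. (2018), written over $\mathcal P_\delta$, each path $p$ acts as a virtual arc between its ends. The continuous variables $v^k_p\ge0$ form a unit flow from $s_k$ to $t_k$ on these virtual arcs, and at most $r_i$ units enter any node $i\ne t_k$. For undirected networks, their optimality cut is the case $\mu=1$ of

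$$\sum_{p:\,a\in p}v_p^k\le\mu\,w_a\qquad k\in K,\ a\in A. \tag{4}$$

**Corollary 1.** *With $\mu=1+1/\delta$, every feasible design of every DNDR instance admits such flows over $\mathcal P_\delta$ satisfying (4). This is false for every smaller $\mu$, even with one OD pair.*

**Proof.** Fix $k$. The design contains finitely many reduced $\delta$-feasible routes for this pair, and Theorem 1 holds for every nonnegative cost vector. By linear programming duality, some convex combination of these routes traverses each arc of $T$ at most $1+1/\delta$ times on average. In a reduced route, each node ends at most one path-segment. The combination is thus the required flow.

Conversely, a flow satisfying (4) decomposes into $\delta$-feasible routes of total weight one, together with cycles. One of these routes has traversal cost at most $\mu\,c(T)$. The example in Theorem 1 forces $\mu\ge1+1/\delta$. □

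### 3.3. Solving the path problem

**Corollary 2.** *For every $\varepsilon>0$ there is a polynomial-time $(1+1/\delta+\varepsilon,\delta)$-algorithm. If the lengths are integers and $d$ is polynomially bounded, one can take $\varepsilon=0$.*

**Proof.** For each ordered pair of nodes, find a cheapest path shorter than $(1+\delta)d$. In the special case this is done exactly by dynamic programming. In general it is done within a factor $1+\varepsilon'$ by the approximation scheme for constrained shortest paths (Hassin, 1992; Lorenz and Raz, 2001), after scaling the lengths to integers to remove the strict inequality.

Use these paths as virtual arcs and find a cheapest $s$–$t$ path, charging $h_i$ at its inner nodes. If $\langle R^*,T^*\rangle$ is optimal, Theorem 1 bounds the cost of this path by $(1+\varepsilon')(1+1/\delta)c(T^*)+h(R^*)$. The arcs and relays that it uses form a design of no greater cost. □

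## 4. Lower bounds for DNDR-1

Both reductions in this section send one route through a common network many times. The remaining reach on entry records how far the route has advanced and prevents it from skipping ahead.

### 4.1. Exact reach

**Theorem 2.** *Every feasible instance of NDR or DNDR can be transformed in polynomial time into an instance of DNDR-1, such that a feasible design of either instance yields, in polynomial time, a feasible design of the other with no greater cost.*

**Proof.** An undirected edge $e$ is first replaced by the standard gadget. This is an arc $(e^-,e^+)$ with the length and cost of $e$, together with free arcs of length zero from both ends of $e$ to $e^-$ and from $e^+$ to both ends. Relays are forbidden at $e^-$ and $e^+$. It remains to treat DNDR, say with $K=\{1,\dots,\kappa\}$.

Keep the arcs of $G$ and forbid relays at its nodes. For each node $i$ where a relay was allowed, add a node $\hat\imath$, an arc $(i,\hat\imath)$ of length zero and cost $h_i$, and sites $i^1,\dots,i^\kappa$. Add further sites $z^0,\dots,z^\kappa$. For each $k$, add the following free arcs:

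- *entries of index $k$*, namely $(z^{k-1},s_k)$ and all $(i^k,i)$, of length $2d(\kappa-k)$;
- *exits of index $k$*, namely $(t_k,z^k)$ and all $(\hat\imath,i^k)$, of length $2d(k-1)$.

The new pair is $(z^0,z^\kappa)$ and the new reach is $(2\kappa-1)d$. Designs correspond by identifying relay $i$ with the arc $(i,\hat\imath)$ and including all entries, exits and sites. This preserves cost.

A path between consecutive sites consists of an entry of some index $k$, a path $p$ in $G$, possibly an arc $(i,\hat\imath)$, and an exit of some index $k'$. It is within the new reach if and only if

$$l(p)\le d-2d(k'-k). \tag{5}$$

Hence feasible routes for the $\kappa$ pairs can be followed one after another, with pair $k$ using the entries and exits of index $k$.

Conversely, take a reduced feasible route of the new instance. Give rank $k$ to $z^{k-1}$ and to the sites $i^k$. The entry leaving a site of rank $k$ has index $k$, and (5) requires $k'\le k$. So the rank can rise only on a path-segment from a site of rank $k$ to $z^k$.

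Fix $k\le\kappa$. The first site of rank greater than $k$ on the route is $z^k$. It is immediately preceded by a run of sites of rank $k$ that begins at $z^{k-1}$, and the other sites of this run have the form $i^k$. Between $z^{k-1}$ and $z^k$, all entries and exits therefore have index $k$. By (5), the corresponding paths in $G$ form a feasible route for pair $k$. □

Directed Steiner forest is DNDR with all lengths zero. For any fixed $\varepsilon\in(0,1)$, it has no polynomial-time $2^{\log^{1-\varepsilon}|V|}$-approximation unless NP has quasi-polynomial algorithms (Dodis and Khanna, 1999). By Theorem 2, the same is true of DNDR-1.

### 4.2. Extended reach

If $\delta>1$, then $q=1$, and a network with one arc rules out any smaller ratio. For the remaining values we prove the following.

**Theorem 3.** *Fix $\delta\le1$ and $\varepsilon>0$. Given a number $P$ and a DNDR-1 instance with integer lengths, reach $q-1$ and arc costs in $\{0,1\}$, it is NP-hard to distinguish between the following cases:*

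*(i) some feasible design costs at most $P$;*

*(ii) every $\delta$-feasible design costs more than $(q-\varepsilon)P$.*

*Thus a polynomial-time $(q-\varepsilon,\delta)$-algorithm implies P = NP, and a quasi-polynomial one implies that NP has quasi-polynomial algorithms.*

We reduce from Label Cover. An instance has an alphabet $\Sigma$, a simple bipartite graph with edge set $E\subseteq Y_1\times Y_2$, and a relation $\Phi_e\subseteq\Sigma^2$ for each $e\in E$. A labelling of the vertices satisfies $e$ if the labels of its ends form a pair in $\Phi_e$. For every $\gamma>0$ there is an alphabet for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where no labelling satisfies more than $\gamma|E|$ edges (Arora et al., 1998; Raz, 1998).

Representing consistent labels by a shared unit-cost arc is an idea we take from Khodaverdian et al. (2016). In their problem each demand travels in a graph of its own. Here there is one route in one graph, and it can change course at any shared arc. We make such changes useless by arranging the shared arcs in a monotone grid. The lines of this grid are the views of the players in a number-on-the-forehead game (Chandra et al., 1983).

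**Proof of Theorem 3.** Choose $\gamma$ with $\binom q2\gamma<\varepsilon$.

*Points and lines:* A *point* is an array $x=(x_{ij})$, indexed by the ordered pairs of distinct $i,j\in\{1,\dots,q\}$, such that $(x_{ij},x_{ji})\in E$ whenever $i<j$. Let $P=|E|^{\binom q2}$ be the number of points. Row $i$ of $x$ is $(x_{ij})_{j\ne i}$ and column $i$ is $(x_{ji})_{j\ne i}$. For each $i$, fix a linear order on the possible values of column $i$.

An *$i$-line* is a maximal set of points that agree outside column $i$. Its points are ordered by increasing column $i$. Every point lies on exactly one $i$-line, and row $i$ is constant along that line.

List all lines as $L_1,\dots,L_M$, with the 1-lines first, then the 2-lines, and so on. The $i$-lines are listed in *decreasing* lexicographic order of their $q-1$ constant columns.

*The network:* Take a point $x$ and an array $y=(y_{ij})$ over $\Sigma$ such that $(y_{ij},y_{ji})\in\Phi_{(x_{ij},x_{ji})}$ for all $i<j$. For each such $x$ and $y$, create an arc $g(x,y)$ between two new nodes, with length zero and cost one. We call it a *gate at $x$*. Create also sites $z_0,\dots,z_M$. For each $m$, where $L_m$ is an $i$-line, add these free arcs:

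- an arc of length $q-i$ from $z_{m-1}$ to the tail of every gate at the first point of $L_m$;
- an arc of length zero, called an *$i$-connector*, from the head of $g(x,y)$ to the tail of $g(x',y')$, whenever $x'$ is the successor of $x$ on $L_m$ and $y,y'$ have the same row $i$;
- an arc of length $i-1$ from the head of every gate at the last point of $L_m$ to $z_m$.

The OD pair is $(z_0,z_M)$ and the reach is $q-1$. For fixed $q$ the size is polynomial.

*Satisfiable instances:* Let $\phi$ be a labelling that satisfies all edges. Buy the free arcs and, at each point $x$, the gate with $y_{ij}=\phi(x_{ij})$. Along an $i$-line $L_m$ these arrays have the same row $i$. The gates bought on $L_m$ thus lie on a path of length $q-1$ from $z_{m-1}$ to $z_m$. The design is feasible and costs $P$.

*Structure of routes:* Consider a path-segment of a $\delta$-feasible route, going from $z_{m-1}$ to $z_{m'}$. Let $L_m$ be an $i$-line and $L_{m'}$ an $i'$-line. The segment has length $q-1+i'-i$. By (1), this is less than $(1+\delta)(q-1)\le q$, so $i'\le i$.

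If $i'<i$, then $m'<m$. Suppose $i'=i$. A $j$-connector strictly increases column $j$ and changes no other column. Each constant column of $L_{m'}$ is therefore at least the corresponding column of $L_m$, and our listing gives $m'\le m$. Equality requires that only $i$-connectors are used. In that case the segment uses one gate at every point of $L_m$, and the arrays of these gates have a common row $i$.

The index of the current site thus increases by at most one per segment. So for every $m$ the route contains a segment from $z_{m-1}$ to $z_m$. Choose one, and call its common row the *answer* of $L_m$.

*Unsatisfiable instances:* Suppose that no labelling satisfies more than $\gamma|E|$ edges. Let $g_i(x)$ be the gate at $x$ used by the segment chosen for the $i$-line through $x$.

Fix $i<j$, and fix all entries of $x$ except $(x_{ij},x_{ji})$, which ranges over $E$. The $i$-line through $x$ then depends only on $x_{ij}$, and the $j$-line only on $x_{ji}$. Label the vertex $x_{ij}$ with entry $(i,j)$ of the answer of the $i$-line. Label $x_{ji}$ with entry $(j,i)$ of the answer of the $j$-line. This labelling satisfies $(x_{ij},x_{ji})$ whenever $g_i(x)=g_j(x)$. Summing over the fixed entries, we see that $g_i(x)=g_j(x)$ holds for at most $\gamma P$ points.

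The number of distinct gates used at $x$ is at least $q$ minus the number of pairs $i<j$ with $g_i(x)=g_j(x)$. The design therefore costs at least $qP-\binom q2\gamma P>(q-\varepsilon)P$. □

If $1/\delta$ is not an integer, then $(1+\delta)(q-1)<q$. The proof then also works when segments of length exactly $(1+\delta)d$ are accepted. In that case the lengths and the reach can also be increased slightly, so that all lengths are positive.

**Corollary 3.** *Fix an integer reach $d\ge1$. With nonnegative integer lengths and no violation of the reach, DNDR-1 has a polynomial-time $(d+1)$-approximation. For every $\varepsilon>0$, it is NP-hard to approximate within $d+1-\varepsilon$.*

**Proof.** Take $\delta=1/d$. Then $q=d+1$, and $\delta$-feasibility coincides with feasibility. Apply Corollary 2 and Theorem 3. □

## 5. Attaining the lower bound

When $1/\delta$ is an integer, Corollary 2 and Theorem 3 match up to $\varepsilon$. For other values, the example in Theorem 1 shows that traversal costs cannot certify the ratio $q$. In this section we attain it by other means.

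**Theorem 4.** *For every fixed rational $\delta>0$ there is a deterministic $(q,\delta)$-algorithm that performs $n^{O(\log^3n)}$ arithmetic operations, where $n=|V|+|A|$.*

We make $q$ copies of an optimal design and find in them a route of small cutwidth. Dynamic programming then finds a design that is at least as cheap. The plan of bounding cutwidth and then sweeping is that of Feldmann and Marx (2023) and Amarilli et al. (2024). Our contribution is the construction of the route in Lemma 3.

*Preprocessing:* Scale so that $d=1$. Subdivide every arc into an arc of length zero that carries its cost, followed by a free arc that carries its length. Forbid relays at the new nodes. The graph now has $n$ nodes.

By (1), there is a rational constant $\eta>0$ with $1/q+3\eta<\delta$. Define the positive integer *weights* $\bar l_a$ and the bound $\Lambda$ by

$$\bar l_a=\lfloor nl_a/\eta\rfloor+1,\qquad \Lambda=\Big\lfloor \frac n\eta\Big(1+\frac1q\Big)\Big\rfloor+3n=O(n).$$

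A simple path $p$ has weight at most $(n/\eta)\,l(p)+n$. A walk of weight at most $\Lambda$ has length at most $1+1/q+3\eta<1+\delta$. From now on, distances and shortest paths refer to weights.

### 5.1. Properties of lifted routes

Fix an optimal design $\langle R^*,T^*\rangle$ and a reduced feasible route $S_1,\dots,S_N$ in it. Note that $N\le n$. If $S_j$ reaches node $x$ after length $\lambda$, assign to this visit the *band* $b=\max\{1,\lceil q\lambda\rceil\}$. Then $(b-1)/q\le\lambda\le b/q$. Replacing $x$ by $(x,b)$ lifts $S_j$ to a path $\hat S_j$ on $V\times\{1,\dots,q\}$.

Let $H$ be the union of the paths $\hat S_j$, with weights and costs inherited from $G$. Bands never decrease along the arcs of $H$. An arc of positive cost has length zero, so it has at most $q$ copies in $H$.

For $j<N$, introduce a *reset arc* of cost $h_{z_j}$ from the last node of $\hat S_j$ to the first node of $\hat S_{j+1}$. It may be a loop. Reset arcs are not part of $H$ and are ignored in distances. We have

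$$\text{total cost of } H \text{ and the reset arcs}\ \le\ q\,c(T^*)+h(R^*)\ \le\ q\cdot\mathrm{OPT}. \tag{6}$$

**Lemma 1.** *Let the node set $U$ contain $\hat S_i$ and $\hat S_j$. Suppose that the induced subgraph $H[U]$ has a path of weight at most $n$ from a node of $\hat S_i$ to a node of $\hat S_j$. Then the distance in $H[U]$ from the first node of $\hat S_i$ to the last node of $\hat S_j$ is at most $\Lambda$.*

**Proof.** Let the path start in band $b$ and end in band $b'\ge b$. The part of $\hat S_i$ before it has length at most $b/q$. The part of $\hat S_j$ after it has length at most $1-(b'-1)/q$. These lengths sum to at most $1+1/q$, so the three pieces together weigh at most $(n/\eta)(1+1/q)+3n$. The total weight is an integer, and hence at most $\Lambda$. □

A *step* of a walk is one traversal of an arc. Given a linear order on a node set $U$, the *width* of a family of walks is the maximum, over all prefixes $I$ of the order, of the number of their steps from $I$ to $U\setminus I$.

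The next proof uses the random partition of Călinescu et al. (2005), in the way it is applied to directed low-diameter decompositions by Li (2025). The distinction between light out-balls and light in-balls follows Bernstein et al. (2022).

**Lemma 2.** *Let $U$ be a set of nodes of $H$. Consider at most $k$ paths in $H$, each of weight at most $\Lambda$. Suppose that every subpath with both ends in $U$ weighs at most the distance between its ends in $H[U]$. Then $U$ has an order in which these paths have width at most*

$$8k\,(1+\ln(qn))\,\big(1+\log_{4/3}(k\Lambda)\big).$$

**Proof.** Write dist for distance in $H[U]$. For $Y\subseteq U$, let $W(Y)$ be the total weight of the steps with both ends in $Y$. We order sets recursively, starting from $Y=U$. If $W(Y)=0$, order $Y$ arbitrarily.

Otherwise, put $\rho=W(Y)/(4k)$. For $v\in Y$, define

$$B^+(v)=\{x\in Y:\operatorname{dist}(v,x)\le\rho\},\qquad B^-(v)=\{x\in Y:\operatorname{dist}(x,v)\le\rho\}.$$

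Any two nodes of $B^+(v)\cap B^-(v)$ are within distance $2\rho$ in both directions. So each path weighs at most $2\rho$ between its first and last visits to this set. Consequently,

$$W(B^+(v))+W(B^-(v))\le W(Y)+W(B^+(v)\cap B^-(v))\le W(Y)+2k\rho=\tfrac32W(Y).$$

Call $v$ *outward* if $W(B^+(v))\le\frac34W(Y)$, and *inward* otherwise. An inward node has $W(B^-(v))\le\frac34W(Y)$.

Choose $\theta$ uniformly from $[0,\rho]$, and process the nodes $v\in Y$ in an independent, uniformly random order.

- An outward $v$ takes all unassigned $x\in Y$ with $\operatorname{dist}(v,x)\le\theta$. This cluster occupies the leftmost free positions.
- An inward $v$ takes all unassigned $x\in Y$ with $\operatorname{dist}(x,v)\le\theta$. This cluster occupies the rightmost free positions.

Every node gets assigned, and every cluster $Y'$ has $W(Y')\le\frac34W(Y)$.

Suppose that a step $a=(x,y)$ within $Y$ goes from one cluster to a cluster further right. Then either an outward node took $x$ and left $y$ unassigned, or an inward node took $y$ and left $x$ unassigned.

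Rank the outward nodes by their distance to $x$. For the node $v$ of rank $p$ to cause the first event, we need $\operatorname{dist}(v,x)\le\theta<\operatorname{dist}(v,x)+\bar l_a$. We also need $v$ to be processed before the $p-1$ nodes of smaller rank. Both hold with probability at most $\bar l_a/(\rho p)$. The second event is symmetric. Since $|Y|\le qn$, the expected number of steps going to a cluster further right is at most

$$2(1+\ln(qn))\,W(Y)/\rho=8k(1+\ln(qn)).$$

Fix an outcome that meets this bound, and order each cluster recursively.

The values of $W$ are integers at most $k\Lambda$. So sets are partitioned at no more than $1+\log_{4/3}(k\Lambda)$ depths of the recursion. A prefix $I$ splits at most one set at each depth. A step from $I$ to $U\setminus I$ has positive weight, so its ends are separated when some set $Y$ is partitioned. This set is split by $I$, and the step goes to a cluster further right. Summing over the depths proves the lemma. □

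**Lemma 3.** *There are a walk $\pi$ and an order of the nodes of $H$ with the following properties:*

*(i) $\pi$ goes from the first node of $\hat S_1$ to the last node of $\hat S_N$;*

*(ii) $\pi$ consists of paths of $H$, each of weight at most $\Lambda$, joined by reset arcs;*

*(iii) the width of $\pi$ is at most $\omega$, where $\omega=O(\log^3n)$ depends only on $n$ and $\delta$.*

**Proof.** We use a recursion whose *calls* are triples $(U,i,j)$ such that $U$ contains $\hat S_i,\dots,\hat S_j$. The first call is $(V(H),1,N)$. A call with $i>j$ is *terminal*. Every other call selects a path and makes two further calls, as follows.

*Selecting a path:* Put $m=\lfloor(i+j)/2\rfloor$. Let $\sigma\in[i,m]$ be the least index for which the distance in $H[U]$ from $\hat S_\sigma$ to some $\hat S_\tau$, with $\tau\in[m,j]$, is at most $n$. Such indices exist, since $\sigma=\tau=m$ qualifies. The call selects a shortest path in $H[U]$ from the first node of $\hat S_\sigma$ to the last node of $\hat S_\tau$. By Lemma 1, its weight is at most $\Lambda$.

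The two further calls will receive the index intervals $[i,\sigma-1]$ and $[\tau+1,j]$. Each has at most half as many indices as $[i,j]$. So a branch of the recursion has at most $k=\lfloor\log_2n\rfloor+1$ nonterminal calls. The paths selected by a call and by its ancestors are called *active* at that call. There are at most $k$ of them.

*Splitting the nodes:* For $\theta\in\{0,\dots,n-1\}$, let $U_\theta$ be the set of nodes at distance at most $\theta$ from $\hat S_i\cup\dots\cup\hat S_{\sigma-1}$ in $H[U]$. It is empty if $\sigma=i$. By the minimality of $\sigma$, it is disjoint from $\hat S_m,\dots,\hat S_j$.

An arc $a$ goes from $U_\theta$ to $U\setminus U_\theta$ for at most $\bar l_a$ values of $\theta$. We can therefore choose $\theta$ so that the active paths have at most $k\Lambda/n$ such steps. The left call is $(U_\theta,i,\sigma-1)$ and the right call is $(U\setminus U_\theta,\tau+1,j)$.

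*The walk and the order:* The intervals $[\sigma,\tau]$ of the nonterminal calls partition $\{1,\dots,N\}$. Join the selected paths by reset arcs, in the order of these intervals. The resulting walk $\pi$ satisfies (i) and (ii).

The node sets of the terminal calls partition $V(H)$. Arrange them from left to right, and order each one by Lemma 2 applied to its active paths. The hypothesis of that lemma holds because each active path is a shortest path in the subgraph induced by a superset of the terminal set.

*The width:* Let $I$ be a prefix. The node set of every call is an interval of the order. Hence the calls whose sets are split by $I$ lie on one branch.

Of two calls whose paths are consecutive in $\pi$, one is an ancestor of the other. Charge the reset arc between them to the ancestor, whose set contains both of its ends. Each call is charged at most twice, so at most $2k$ reset arcs leave $I$.

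Now take a step of a selected path that leaves $I$, and consider the deepest call whose set contains both ends of the step. This set is split by $I$, and the path is active at this call. If the call is nonterminal, the step goes from its left part to its right part. There are at most $k\cdot k\Lambda/n$ such steps along the branch. If the call is terminal, the step is counted by Lemma 2. The width is therefore at most

$$2k+k^2\Lambda/n+8k(1+\ln(qn))\big(1+\log_{4/3}(k\Lambda)\big)=O(\log^3n).$$

Let $\omega$ be the integer part of this expression. □

### 5.2. The dynamic program

The algorithm does not know $H$. In the manner of the token game of Feldman and Ruhl (2006), it builds a route from a small number of fragments and remembers only their ends.

**Proof of Theorem 4.** A *state* is a pair $(x,u)$ with $x\in V$ and $u\in\{0,\dots,\Lambda\}$. An *item* is an arc or an allowed relay. The arc $a=(x,y)$ provides the transitions $(x,u)\to(y,u+\bar l_a)$ with $u+\bar l_a\le\Lambda$. The relay at $x$ provides the transitions $(x,u)\to(x,0)$.

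A *configuration* is a set of at most $\omega+1$ ordered pairs of states. A *move* from configuration $C$ to configuration $C'$ buys a set $Z$ of at most $2\omega+2$ items and pays their total cost. Form a digraph on the states whose arcs are the pairs in $C$ and the transitions provided by $Z$. The move is legal if every pair in $C'$ is joined by a path, possibly trivial, in this digraph.

The algorithm finds a cheapest sequence of legal moves from the empty configuration to one that contains a pair $((s,0),(t,u))$. It returns all the items bought. There are $n^{O(\omega)}$ configurations and moves, so this shortest path computation has the stated running time.

*Feasibility:* By induction on the moves, every pair in the current configuration is joined by transitions of the items bought so far. A sequence of transitions from $(s,0)$ to $(t,u)$ is a walk that is cut at relays into pieces of weight at most $\Lambda$. Hence the returned design is $\delta$-feasible.

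*Cost:* Take the walk $\pi$ and the order $x_1,x_2,\dots$ from Lemma 3. Assign to each position of $\pi$ a state, consisting of the underlying node of $G$ and the weight travelled since the last reset or the start.

Let $I_p=\{x_1,\dots,x_p\}$. The walk has at most $\omega+1$ maximal subwalks inside $I_p$, because each of them, except possibly the last, is followed by a step leaving $I_p$. Let $C_p$ consist of the pairs formed by their first and last states. Then $C_0$ is empty, and the final configuration has the required form.

Consider the arcs of $\pi$, including reset arcs, that lie inside $I_p$ but not inside $I_{p-1}$. Let $Z_p$ be the set of their underlying items. At most one of these arcs is a loop, since the nodes $z_j$ are distinct. The others have exactly one end in $I_{p-1}$. At most $\omega$ steps leave $I_{p-1}$, so at most $\omega+1$ steps enter it. Thus $|Z_p|\le2\omega+2$.

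Every maximal subwalk inside $I_p$ is a concatenation of maximal subwalks inside $I_{p-1}$ and steps provided by $Z_p$. So buying $Z_p$ is a legal move from $C_{p-1}$ to $C_p$. Each arc of $H$ and each reset arc is counted for at most one value of $p$. By (6), these moves cost at most $q\cdot\mathrm{OPT}$ in total. □

## 6. Conclusion

The structure that Yıldız et al. (2018) found in undirected routes is lost completely in directed networks with exact reach, where a single route can encode an arbitrary multi-commodity instance. Extra reach restores it at a rate that can be determined exactly. The optimality cuts hold with coefficient $1+1/\delta$ and with no smaller one. For one OD pair, the best ratio attainable in quasi-polynomial time is $\lfloor1+1/\delta\rfloor$, unless NP has quasi-polynomial algorithms.

Our lower bounds use relay costs that vary between nodes, and they do not address the variant in which routes must be simple paths. When $1/\delta$ is not an integer, we do not know whether ratios close to $\lfloor1+1/\delta\rfloor$ can be attained in polynomial time. The corresponding trade-off for a directed source with many destinations also remains open.
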